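# Inscribed ellipses, piercing densities and the minimal size of norming meshes on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic size of the smallest $(1+\varepsilon)$-norming mesh for polynomials of degree $n$ on an arbitrary convex body $K\subset\mathbb R^d$, $d\ge2$. As $n\to\infty$ and $\varepsilon\to0$ it is $(\Lambda(K)+o(1))(n/\sqrt{2\varepsilon})^d$, where $\Lambda(K)$ is an affine invariant defined by a piercing problem for ellipsoids. For $(1-\varepsilon)$-approximate polynomial minimization the same formula holds with $2\sqrt\varepsilon$ in place of $\sqrt{2\varepsilon}$. We prove that $\Lambda(K)\le Cd^{3/2}\log d$ with an absolute constant $C$, and that balls and simplices attain this bound up to a factor $\mathcal O(\log d)$. In the plane we obtain the sharp inequality $\Lambda(K)\le4\pi/\sqrt{27}$. For $\varepsilon$ below a threshold depending only on $d$, meshes with $Cd^{3/2}\log d\,(n/\sqrt{2\varepsilon})^d$ points exist for every convex body and every degree.

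**2020 AMS subject classification:** 41A17, 41A63, 52C17, 90C26.

**Keywords:** norming mesh, polynomial optimization, convex bodies, Baran metric, Dubiner distance, covering density.

## 1 Introduction

A simple way to minimize a polynomial on a compact set is to take the least of its values on a finite subset chosen in advance. This paper asks how small that subset can be when the compact set is a convex body $K\subset\mathbb R^d$, $d\ge 2$.

Let $\mathbb P_n^d$ be the space of real $d$-variate polynomials of total degree at most $n$, and $\|\cdot\|_X$ the sup-norm on $X$. A finite set $\mathcal A\subset K$ is a *norming mesh* with constant $1+\varepsilon$ if

$$\|p\|_K\le(1+\varepsilon)\|p\|_{\mathcal A},\qquad\forall p\in\mathbb P_n^d. \tag{1}$$

It gives a *$(1-\varepsilon)$-approximation to the minimum* if

$$\min_{\mathcal A}p-\min_Kp\le\varepsilon\Big(\max_Kp-\min_Kp\Big),\qquad\forall p\in\mathbb P_n^d. \tag{2}$$

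We write $N(K,n,\varepsilon)$ and $N_*(K,n,\varepsilon)$ for the least cardinalities of sets satisfying (1) and (2), respectively. Both are affine invariants of $K$. Throughout, $C,c$ denote positive absolute constants and $C_d,c_d$ positive constants depending only on $d$. Their values may change from line to line.

The study of such meshes goes back to Calvi and Levenberg [5]. Piazzon and Vianello [16] bounded $N$ and $N_*$ by $\mathcal O((n^2/\varepsilon)^d)$ on general convex bodies, with a leading constant of size about $(Cd)^{d/2}$. For bodies with $C^2$ boundary they obtained $\mathcal O((n/\sqrt\varepsilon)^d)$, with a constant depending on the body. Kroó [11] conjectured that $\mathcal O(n^d)$ points suffice on every convex body for a fixed norming constant, and proved this in the plane [12]. Dai and Prymak [6] settled the conjecture by showing that $N(K,n,1)\le C_dn^d$.

The theorem of Dai and Prymak already implies $N(K,n,\varepsilon)\le C_d(n/\sqrt\varepsilon)^d$ for $\varepsilon\le1$, with an unspecified $C_d$. It suffices to apply it to $T_k\circ p$, where $T_k$ is the Chebyshev polynomial of degree $k\approx\varepsilon^{-1/2}$; cf. [1] for this device. Our subject is therefore the leading constant: its value, and its dependence on the body and on the dimension.

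The closest work in this direction that we know is by Huang [8] and concerns the $L^2$ norm. On centrally symmetric bodies, he identifies polynomial spaces locally with Paley–Wiener spaces, and bounds the size of asymptotically isometric sampling sets in terms of packing densities. An older analogue is the appearance of the sphere covering density in polytopal approximation [19].

Conditions (1) and (2) can be treated together. We call a finite set $\mathcal A\subset K$ an *$(n,\theta)$-mesh* if $\max_{\mathcal A}p\ge1-\theta^2/2$ for all $p\in\mathbb P_n^d$ with $\max_Kp=\|p\|_K=1$.

**Proposition 1.** *A finite set $\mathcal A\subset K$ satisfies (2) if and only if it is an $(n,2\sqrt\varepsilon)$-mesh. Every $(n,\theta)$-mesh with $\theta^2=2\varepsilon/(1+\varepsilon)$ satisfies (1).*

**Proof.** To get (2) for a nonconstant $p$, apply the mesh property to $1-2(p-\min_Kp)/(\max_Kp-\min_Kp)$. Conversely, if $\max_Kp=\|p\|_K=1$, apply (2) to $-p$, whose range has length at most $2$. To get (1), apply the mesh property to one of $\pm p/\|p\|_K$. □

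In Section 2 we define an affine invariant $\Lambda(K)>0$, and in Section 3 we prove the geometric inequalities that bound it. Section 4 constructs meshes, and Section 5 shows that their size is asymptotically minimal. The main result, Proposition 6 in Section 6, combines these steps. It states that on every convex body

$$N(K,n,\varepsilon)\sim\Lambda(K)\Big(\frac n{\sqrt{2\varepsilon}}\Big)^d,\qquad N_*(K,n,\varepsilon)\sim\Lambda(K)\Big(\frac n{2\sqrt\varepsilon}\Big)^d \tag{3}$$

as $n\to\infty$ and $\varepsilon\to0$, with no relation between the two, and that

$$c\,d^{3/2}\le\sup_{K\subset\mathbb R^d}\Lambda(K)\le C\,d^{3/2}\log d,\qquad\max_{K\subset\mathbb R^2}\Lambda(K)=\frac{4\pi}{\sqrt{27}}.$$

The resulting upper bounds for $N$ and $N_*$ hold as $\varepsilon\to0$ uniformly in $K$ and in $n\ge1$.

The constructions in [15], and in [16] for smooth bodies, cover $K$ by small balls of the Dubiner distance. Section 7 shows that this can cost a factor exponential in $d$. We use instead the fact that, near an interior maximum point, the superlevel sets of a polynomial are governed by its Hessian. A mesh only has to meet the corresponding *ellipsoids*, and these can be much larger than Dubiner balls.

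## 2 Inscribed ellipses

We denote by $D$ the closed Euclidean unit ball, by $\omega_d$ its volume, and by $B^\circ$ the polar of a body $B$. Symmetric matrices are identified with quadratic forms, $Q(h)=\langle Qh,h\rangle$.

Following the inscribed ellipse method of Sarantopoulos [18], for $x\in\operatorname{int}K$ let $B_x$ be the set of $h\in\mathbb R^d$ such that, for some $z\in K$, the ellipse

$$\gamma(t)=\frac{x+z}2+\frac{x-z}2\cos t+h\sin t \tag{4}$$

lies in $K$. Note that $\gamma(0)=x$ and $\gamma'(0)=h$. The set $B_x$ is an origin-symmetric convex body, and we write $F_x$ for its norm. Clearly $(K-x)\cap(x-K)\subset B_x\subset(K-K)/2$. Taking convex combinations of an ellipse with a point of $K$, we get for $0<\lambda<1$

$$x+sD\subset K,\quad|y-x|\le\lambda s\quad\Longrightarrow\quad(1-\lambda)B_x\subset B_y. \tag{5}$$

Burns, Levenberg, Ma'u and Révész [4, Thms. 1.1 and 4.1] proved that $F_x$ is the Baran metric of $K$. They also proved that the Monge–Ampère measure of the extremal function of $K$, whose mass is $(2\pi)^d$, has density $d!\operatorname{vol}(B_x^\circ)$ in $\operatorname{int}K$ and does not charge $\partial K$. We use only the following consequence:

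$$\frac1{\omega_d^2}\int_{\operatorname{int}K}\operatorname{vol}(B_x^\circ)\,dx=\kappa_d:=\frac{(2\pi)^d}{d!\,\omega_d^2}=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)}. \tag{6}$$

Here $\kappa_2=2$, and $\kappa_d\sim\sqrt{\pi d/2}$ as $d\to\infty$.

The *Dubiner distance* $\operatorname{dub}_K(x,y)$ is the supremum of $|\arccos p(x)-\arccos p(y)|/\deg p$ over nonconstant $p$ with $\|p\|_K\le1$; see [2, 7]. For such $p$, the Bernstein–Szegő inequality for the trigonometric polynomial $p\circ\gamma$ gives $|\partial_hp(x)|\le(\deg p)F_x(h)\sqrt{1-p(x)^2}$. Hence, for interior points,

$$\operatorname{dub}_K(x,y)\le\max_{w\in[x,y]}F_w(y-x). \tag{7}$$

Let $\mathcal L$ be the cone of affine functions that are nonnegative on $K$, and let $\ell'$ be the linear part of $\ell$. The next lemma is an infinitesimal counterpart of Ma'u's description of extremal functions by simplices and strips [13].

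**Lemma 1.** *We have $h\in B_x$ if and only if there is $z\in K$ with $\ell'(h)^2\le\ell(x)\ell(z)$ for all $\ell\in\mathcal L$. Moreover,*

$$F_x(h)^2=\sup\Big\{\sum_{j=1}^k\frac{\ell_j'(h)^2}{\ell_j(x)}:\ k\ge1,\ \ell_j\in\mathcal L\setminus\{0\},\ \sum_{j=1}^k\ell_j\equiv1\Big\}. \tag{8}$$

**Proof.** The first assertion follows from

$$2\min_t\ell(\gamma(t))=\ell(x)+\ell(z)-\sqrt{(\ell(x)-\ell(z))^2+4\ell'(h)^2}.$$

Thus, if $h\in B_x$, each sum in (8) is at most $\sum\ell_j(z)=1$.

Let $h\notin B_x$ and put $a(\ell)=\ell'(h)^2/\ell(x)$. By compactness, finitely many of the inequalities $\ell_j(z)\ge a(\ell_j)$ have no common solution in $K$. By the minimax theorem there are weights $\lambda_j\ge0$ with $\max_K\sum\lambda_j\ell_j<\sum\lambda_ja(\ell_j)$. Since $a$ is positively homogeneous, we may absorb the weights and rescale, so that $\max_K\sum\ell_j=1<\sum a(\ell_j)$. Appending $1-\sum\ell_j$, if it is nonzero, gives a sum in (8) larger than $1$. Both sides of (8) are 2-homogeneous in $h$, so they agree. □

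For an origin-symmetric convex body $B$, let $\mathcal Q(B)$ be the compact convex set of positive semidefinite forms that are at most $1$ on $B$. A *periodic set* is a finite union of translates of a full-rank lattice, and its density is its number of points per unit volume. We say that a periodic set $X$ *pierces* $B$ if it meets every translate of every ellipsoid $\{Q\le1\}$, with $Q\in\mathcal Q(B)$ positive definite. We define

$$\tau(B)=\inf\{\text{density of }X:\ X\text{ pierces }B\},\qquad\Lambda(K)=\int_{\operatorname{int}K}\tau(B_x)\,dx. \tag{9}$$

The *piercing density* $\tau$ decreases when $B$ is enlarged, and $\tau(AB)=\tau(B)/|\det A|$ for invertible linear maps $A$. Hence $\Lambda$ is affinely invariant, and by (5) the integrand in (9) is continuous.

If $B$ is an ellipsoid, then $\tau(B)=\vartheta_d/\operatorname{vol}(B)$, where $\vartheta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls (restricting to periodic coverings does not change this infimum). The theorems of Kershner, Coxeter–Few–Rogers and Rogers, see [17], give

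$$\vartheta_2=2\pi/\sqrt{27},\qquad c\,d\le\vartheta_d\le C\,d\log d. \tag{10}$$

## 3 Piercing densities

In view of (6), we want to bound $\tau(B)$ by the volume of $B^\circ$. Let $L(B)$ be the Loewner ellipsoid of $B$, that is, the ellipsoid of least volume containing $B$. In both proofs below we normalize so that $L(B)=D$, and we put

$$v=\operatorname{vol}(B^\circ)/\omega_d\ge1.$$

For $Q\in\mathcal Q(B)$ and $0\le\lambda<1$, minimality gives $\det((1-\lambda)I+\lambda Q)\le1$. Differentiating at $\lambda=0$,

$$\operatorname{tr}Q\le d,\qquad\forall Q\in\mathcal Q(B). \tag{11}$$

**Proposition 2.** *For every origin-symmetric convex body $B\subset\mathbb R^d$,*

$$\tau(B)\le C\,d\log d\ \frac{\operatorname{vol}(B^\circ)}{\omega_d^2},\qquad\frac{c\,d}{\operatorname{vol}L(B)}\le\tau(B)\le\frac{C\,d^2}{\operatorname{vol}L(B)}. \tag{12}$$

The proof combines random periodic sets, as in Rogers' covering theorem [17], with a one-sided form of Mendelson's small-ball method [14].

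**Proof.** The lower bound follows from $\tau(B)\ge\tau(L(B))$ and (10). Put $b=\min\{\sqrt d,\,5+4\log v\}$. Since $b^2\le\min\{d,Cv\}$, both upper bounds follow from

$$\tau(B)\le C\,d\,(\log d+b^2)/\omega_d. \tag{13}$$

Let $g,g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$, with $m\ge d$. Let $\mathcal T$ be the set of symmetric matrices $T$ such that

$$I+T\in\mathcal Q(B),\qquad\mathbb E\,T(g)^2=2\operatorname{tr}(T^2)+(\operatorname{tr}T)^2=1.$$

For $T\in\mathcal T$ we have $\operatorname{tr}(T^2)\le1/2$, and $-1\le\operatorname{tr}T\le0$ by (11).

*Step 1: the size of $\mathcal T$.* Let $S=\sum_i\zeta_ig_ig_i^{\top}$, with independent random signs $\zeta_i$. We claim that

$$\mathbb E\sup_{T\in\mathcal T}\operatorname{tr}(TS)\le b\,\mathbb E\|S\|\le Cb\sqrt{md}, \tag{14}$$

where $\|\cdot\|$ is the operator norm. For the second inequality, group the terms of $S$ by sign. Then use $\mathbb E|\sum\zeta_i|\le\sqrt m$ and the covariance estimate $\mathbb E\|\sum_{i\le k}(g_ig_i^\top-I)\|\le C(\sqrt{kd}+d)$ of [20, §4.7].

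For the first inequality, the factor $\sqrt d$ is immediate from the Cauchy–Schwarz inequality. To obtain the factor $5+4\log v$, write

$$T=T^\sharp+P,\qquad T^\sharp=I-(I+T)^{-1},\qquad P=T^2(I+T)^{-1}.$$

Here $P$ is positive semidefinite and $\operatorname{tr}P\le\frac12(1-2^{-1/2})^{-1}<2$. Thus $\operatorname{tr}T^\sharp\ge-3$, and

$$\operatorname{tr}(TS)\le\operatorname{tr}\big(T^\sharp(S+\|S\|I)\big)+5\|S\|.$$

By polarity, $B^\circ$ contains the ellipsoid $\{(I+T)^{-1}\le1\}$. Therefore

$$T^\sharp(\xi)\le\Delta(\xi):=|\xi|^2-\|\xi\|_{B^\circ}^2,$$

where $\|\cdot\|_{B^\circ}$ is the norm with unit ball $B^\circ$. Also $\Delta\ge0$, because $D\subset B^\circ$. Since

$$\mathbb E\,e^{\Delta(g)/2}=(2\pi)^{-d/2}\int e^{-\|\xi\|_{B^\circ}^2/2}\,d\xi=v,$$

Jensen's inequality gives $\mathbb E\Delta(g)\le2\log v$. So the mean of $\Delta$ on the unit sphere is at most $(2\log v)/d$.

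The eigenvalues of $S+\|S\|I$ lie in $[0,2\|S\|]$. If $e_1,\dots,e_d$ is an orthonormal eigenbasis of $S$, it follows that

$$\sup_{T\in\mathcal T}\operatorname{tr}(TS)\le\|S\|\Big(5+2\sum_j\Delta(e_j)\Big).$$

Conjugating $S$ by an independent uniformly random orthogonal matrix changes neither its law nor its norm. Averaging over that matrix gives (14).

*Step 2: ellipsoids with a fixed center.* Let $T\in\mathcal T$ and $Y=T(g)$. Gaussian hypercontractivity for quadratic polynomials [9, Ch. 5] gives $\mathbb EY^4\le81$, so $\mathbb E|Y|\ge1/9$ by Hölder's inequality. As $\mathbb EY\le0$, the negative part satisfies $\mathbb EY_-\ge1/18$. The 1-Lipschitz function $\psi(y)=\min\{y_-,9\}$ is at least $y_--y^2/36$. Hence $\mathbb E\psi(T(g))\ge1/36$.

Consider

$$Z=\sup_{T\in\mathcal T}\Big(\mathbb E\psi(T(g))-\frac1m\sum_{i=1}^m\psi(T(g_i))\Big).$$

By symmetrization and the contraction principle [3, Ch. 11], $\mathbb EZ\le\frac2m\mathbb E\sup_T\operatorname{tr}(TS)$. By (14), this is at most $1/72$ when $m\ge Cdb^2$. Changing one $g_i$ changes $Z$ by at most $9/m$. The bounded differences inequality [3, Ch. 6] then gives $Z<1/36$ with probability at least $1-e^{-cm}$. On this event, every $T\in\mathcal T$ is negative at some $g_i$.

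Given $Q\in\mathcal Q(B)$, put $T=\lambda\,(Q-(1+1/d)I)$, with $\lambda>0$ chosen so that $\mathbb ET(g)^2=1$. The matrix in parentheses has trace at most $-1$, so $\lambda\le1$. Then $0\prec I+T\preceq(1-\lambda)I+\lambda Q$, whence $T\in\mathcal T$. On the above event, therefore, $Q(g_i/|g_i|)<1+1/d$ for some $i$.

A uniform point of $D$ has a uniform direction and norm at most $1$. We conclude that, for $m\ge Cdb^2$ independent uniform points of $D$, with probability at least $1-e^{-cm}$ every $Q\in\mathcal Q(B)$ is at most $1+1/d$ at one of them.

*Step 3: all centers.* Let $m=\lceil Cd(\log d+b^2)\rceil$ with $C$ large. Take a Poisson process of intensity $2m/\omega_d$ on $\mathbb R^d/3\mathbb Z^d$, and lift it to a periodic set $X$. A given unit ball contains at least $m$ points of $X$ with probability at least $1-e^{-cm}$. Conditionally on their number, these points are independent and uniform.

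Apply Step 2 at each of the $(3d^2)^d$ nodes of $d^{-2}\mathbb Z^d$ modulo $3\mathbb Z^d$. The total failure probability is less than $1/4$. By Markov's inequality, $X$ has density at most $4m/\omega_d$ with probability at least $1/2$. Fix an $X$ with both properties.

Every $x\in\mathbb R^d$ is within $d^{-3/2}$ of a node, and $\sqrt{Q(h)}\le\sqrt d\,|h|$ by (11). Hence for every $x$ and every $Q\in\mathcal Q(B)$ there is $y\in X$ with

$$\sqrt{Q(y-x)}\le\sqrt{1+1/d}+1/d\le1+2/d.$$

So $(1+2/d)^{-1}X$ pierces $B$ and has density at most $4e^2m/\omega_d$. This proves (13). □

In the plane the first inequality in (12) has a sharp form.

**Proposition 3.** *For every origin-symmetric convex body $B\subset\mathbb R^2$,*

$$\tau(B)\le\vartheta_2\,\frac{\operatorname{vol}(B^\circ)}{\pi^2}, \tag{15}$$

*with equality for ellipses.*

**Proof.** Let $X$ be a lattice of equilateral triangles of side $\sqrt3$, so that its density is $2/\sqrt{27}$. Let $R(Q)$ be its covering radius in the norm $\sqrt Q$. We show that $X$ can be oriented so that $R(Q)^2\le v$ for all definite $Q\in\mathcal Q(B)$. Then $v^{-1/2}X$ pierces $B$, which gives (15).

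Write the eigenvalues of $Q$ as $t(1\pm r)$, with $0\le r<1$. By (11), $t\le1$. Call an eigenline of the larger eigenvalue the *axis* of $Q$, and let $\alpha\in[0,\pi/6]$ be its angle with the nearest edge direction of $X$. We first prove that

$$\frac{R(Q)^2}t\le\min\Big\{\frac98,\ \ 1+\frac{r^2}{4(1-r)},\ \ 1+\frac{r\cos2\alpha}4\Big\}. \tag{16}$$

Measure lengths and angles with $Q$. The radius $R(Q)$ is at most the circumradius of any lattice triangle of minimal area. The original triangle has squared sides $3t(1+r\cos(2\alpha+2\pi j/3))$, $j=0,1,2$, whose sum is $9t$.

Among lattice triangles of minimal area, take one with the least sum of squared sides. It is not obtuse, since otherwise its longest side could be replaced by the shorter diagonal of the parallelogram spanned by the other two. The squared circumradius of a non-obtuse triangle is at most one eighth of the sum of its squared sides. This gives the first bound in (16).

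With $a=r\cos2\alpha$, the squared circumradius of the original triangle, divided by $t$, equals

$$1+\frac{r^2(1+r\cos6\alpha)}{4(1-r^2)}=1+\frac a4-\frac{(1-2a)(a+2a^2-r^2)}{4(1-r^2)}.$$

The left side gives the second bound. Since $a\ge r/2$, we have $a+2a^2\ge r^2$, so the right side gives the third bound when $a\le1/2$. For $a>1/2$ the third bound follows from the first.

Next let $H_r$ be the convex hull of $D$ and the centered ellipse with semiaxes $\sqrt{1\pm r}$. Its support function is $\sqrt{1+r\max\{\cos2\varphi,0\}}$, so $H_r$ increases with $r$. It consists of two quarter discs, four right triangles with legs $1$ and $r$, and two elliptic sectors. Its area is $\pi g(r)$, where

$$g(r)=\frac12+\frac{2r+\sqrt{1-r^2}\,\arccos r}\pi.$$

Since $\pi g'(\cos u)=1-u\cot u$, the function $g$ is increasing and concave. We have

$$g(0)=1,\qquad g(0.45)=1.1003\ldots,\qquad g(1/\sqrt2)=1.1269\ldots>9/8.$$

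The body $B^\circ$ contains $D$ and the polar of $\{Q\le1\}$. It therefore contains a copy of $\sqrt t\,H_r$ aligned with the axis of $Q$, and $v\ge t\,g(r)$.

Suppose that for each orientation of $X$ we can choose a form $Q$ with $R(Q)^2>v$. For such a form, $t>8v/9$ and $g(r)$ is smaller than each term in the minimum (16). The second term is convex in $r$, equals $1$ at $0$, and is below $1.1$ at $0.45$. So $r>0.45$. The first term forces $r<1/\sqrt2$, and then concavity gives $g(r)>1+\sqrt2\,r/8$. The third term now yields $\alpha<\pi/8$.

Two of the chosen forms must have axes at an angle $\beta\in[\pi/12,\pi/2]$. Otherwise all the axes would lie within $\pi/24$ of one line. The lattice whose edges make angles $\pi/6,\pi/6,\pi/2$ with that line would then have $\alpha\ge\pi/8$ for its chosen form.

Thus $(8v/9)^{-1/2}B^\circ$, which has area $9\pi/8$, contains two copies of $H_{0.45}$ at an angle $\beta$. The radial function $\rho\ge1$ of $H_{0.45}$ equals $1$ on $[\pi/4,\pi/2]$, and

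$$\rho(\varphi)^2\ge\frac{1-0.45^2}{1-0.45\cos2\varphi}>1.4,\qquad0\le\varphi\le\pi/24.$$

Split the plane along the two bisectors of the axes, and use one copy in each pair of opposite quadrants. The union of the copies has area at least

$$2\int_{\beta/2-\pi/2}^{\beta/2}\rho^2\,d\varphi=\pi g(0.45)+2\int_0^{\beta/2}(\rho^2-1)\,d\varphi>\pi\Big(1.1+\frac{0.4}{12}\Big)>\frac{9\pi}8.$$

This is a contradiction. □

## 4 Construction of the meshes

By John's theorem and affine invariance, we assume in this section that $D\subset K\subset dD$. Let $\phi_K$ be the Minkowski functional of $K$, and put

$$\sigma(x)=1-\phi_K(x)=\min\{\ell(x):\ \ell\in\mathcal L,\ \ell(0)=1\}.$$

We first show that a thin boundary layer needs few points, uniformly in $K$. The proof integrates the Hessian determinant of a logarithmic Laplace transform, a device used in convex geometry by Klartag [10].

**Lemma 2.** *Let $\delta>0$ and $\delta^2\le s\le1/2$. There is a set $Y\subset K$ with at most $C_d\,s^{1/4}\delta^{-d}$ points such that every $x\in K$ with $\sigma(x)\le s$ is within Dubiner distance $\delta$ of $Y$.*

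**Proof.** For $x\in\operatorname{int}K$ consider the norm

$$G_x(h)=\max\big\{|\ell'(h)|/\sqrt{\ell(x)}:\ \ell\in\mathcal L,\ \ell(0)=1\big\}.$$

Lemma 1 with $z=0$ gives $F_x\le G_x$. Put $\rho=\delta/8$, fix $u\in[4\rho^2,s]$, and let

$$U=\{u\le\sigma\le2u\},\qquad U'=\{u/2\le\sigma\le3u\}.$$

If $x\in U$ and $G_x(y-x)\le\rho$, then $|\ell(y)-\ell(x)|\le\rho\sqrt{\ell(x)}\le\ell(x)/2$ for each $\ell$ in the definition of $G_x$. Consequently

$$y\in U',\qquad\sqrt{2/3}\;G_x\le G_y\le\sqrt2\;G_x. \tag{17}$$

The set $\mathcal L_1=\{\ell\in\mathcal L:\ell(0)\le1\}$ is a convex body of dimension $d+1$, and $|\ell'|\le1$ on it. For $t>0$ define

$$\Phi_t(y)=t\log\int_{\mathcal L_1}e^{-\ell(y)/t}\,d\ell.$$

Let $\mu$ be the probability measure on $\mathcal L_1$ with density proportional to $e^{-\ell(y)/t}$. Then $\nabla\Phi_t(y)=-\int\ell'\,d\mu$ has norm at most $1$. Moreover $t\operatorname{Hess}\Phi_t(y)(h)$ is the variance $V$ of $\ell'(h)$ under $\mu$. In particular $\Phi_t$ is strictly convex.

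Let $y\in K$, and let $\ell_0\in\mathcal L_1$ satisfy $\ell_0(y)\le t$. The map $\ell\mapsto(\ell+\ell_0)/2$ sends $\mathcal L_1$ into itself. The density of $\mu$ at the image of $\ell$ is at least $e^{-1/2}$ times its density at $\ell$. Writing $a$ for the mean of $\ell'(h)$, we get

$$V\ge2^{-d-1}e^{-1/2}\int\Big(\frac{\ell'(h)+\ell_0'(h)}2-a\Big)^2d\mu\ge2^{-d-3}e^{-1/2}\,(\ell_0'(h)-a)^2.$$

The same inequality holds with the zero function in place of $\ell_0$. Hence $\ell_0'(h)^2\le C_d\,t\operatorname{Hess}\Phi_t(y)(h)$.

Let $\Phi$ be the sum of the $\Phi_t$ over all integer powers $t$ of $2$ in $[u/2,2(d+1)]$. If $y\in U'$, $\ell_0\in\mathcal L$ and $\ell_0(0)=1$, one of these $t$ satisfies $\ell_0(y)\le t<2\ell_0(y)$. Therefore

$$G_y^2\le C_d\operatorname{Hess}\Phi(y)\quad(y\in U'),\qquad|\nabla\Phi|\le C_d\log(2/u). \tag{18}$$

The map $\nabla\Phi$ is injective, and $\operatorname{vol}(U')\le C_du$. By the Cauchy–Schwarz inequality and a change of variables,

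$$\int_{U'}\sqrt{\det\operatorname{Hess}\Phi}\le\big(\operatorname{vol}(U')\operatorname{vol}(\nabla\Phi(U'))\big)^{1/2}\le C_d\sqrt u\,\log^{d/2}(2/u). \tag{19}$$

Now choose $x_1,x_2,\ldots\in U$ successively, for as long as possible, with $G_{x_i}(x_j-x_i)>\rho$ for $i<j$. The sets $V_i=\{y:G_{x_i}(y-x_i)\le\rho/3\}$ lie in $U'$. They are disjoint: by (17), a common point of $V_i$ and $V_j$ would give $G_{x_i}\le\sqrt3\,G_{x_j}$, and so $G_{x_i}(x_j-x_i)\le(1+\sqrt3)\rho/3<\rho$.

By (17) and (18), $\operatorname{vol}(V_i)\sqrt{\det\operatorname{Hess}\Phi(y)}\ge c_d\rho^d$ for all $y\in V_i$. Thus each $V_i$ contributes at least $c_d\rho^d$ to (19), and the selection stops after at most $C_d\rho^{-d}\sqrt u\log^{d/2}(2/u)$ steps. By (7) and (17), every point of $U$ is then within Dubiner distance $\sqrt2\rho$ of some $x_i$.

Let $Y$ consist of the points selected for all values $u=4\rho^22^j\le s$, $j\ge0$. Summing over $j$ gives $\operatorname{card}Y\le C_ds^{1/4}\delta^{-d}$. It remains to consider $x\in K$ with $\sigma(x)<4\rho^2$. There is $\lambda\in(0,4\rho^2]$ with $\sigma((1-\lambda)x)=4\rho^2$. Restricting polynomials to the segment $[0,x]$, where the Dubiner distance is the arccos distance [2], gives

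$$\operatorname{dub}_K(x,(1-\lambda)x)\le\arccos(1-2\lambda)\le\pi\sqrt\lambda\le2\pi\rho.$$

Finally, $(2\pi+\sqrt2)\rho<\delta$. □

Away from the boundary we use rescaled piercing sets.

**Proposition 4.** *For every $\eta\in(0,1)$ there is $\delta_0=\delta_0(d,\eta)>0$ with the following property. If $n\ge1$, $0<\theta\le2(\eta/d)^{3/2}$ and $\theta/n\le\delta_0$, then every convex body $K\subset\mathbb R^d$ has an $(n,\theta)$-mesh $\mathcal A$ with*

$$\operatorname{card}\mathcal A\le\big((1+\eta)^{2d+1}\Lambda(K)+\eta\big)\,(n/\theta)^d. \tag{20}$$

**Proof.** Put $\delta=\theta/n$. In this proof "small" means below a threshold depending only on $d$ and $\eta$. Fix $s$ so small that the set $Y$ of Lemma 2 has at most $\eta\delta^{-d}$ points whenever $\delta^2\le s$.

Fix a grid of closed cubes with small side, and consider the cubes $\Gamma$ that meet $(1-s)K$. Each point $x$ of such a cube satisfies $x+(s/2)D\subset K$, and so $(s/2)D\subset B_x\subset dD$. The symmetric convex bodies lying between these two balls form a compact family. By (5), there is thus a finite list of symmetric bodies, depending only on $d$ and $\eta$, which contains for each $\Gamma$ a body $B_\Gamma$ with

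$$B_\Gamma\subset B_x\subset(1+\eta)B_\Gamma,\qquad\forall x\in\Gamma.$$

For each body $B$ of the list fix a piercing set of density less than $(1+\eta)\tau(B)$. Let $X_\Gamma$ be the one attached to $B_\Gamma$. With $R=d\sqrt{d/\eta}$, define

$$\mathcal A_\Gamma=\frac\delta{1+\eta}X_\Gamma\cap(\Gamma+R\delta D),\qquad\mathcal A=Y\cup\bigcup_\Gamma\mathcal A_\Gamma.$$

For small $\delta$ we have $\mathcal A_\Gamma\subset K$ and

$$\operatorname{card}\mathcal A_\Gamma\le(1+\eta)^{d+1}\delta^{-d}\,\tau(B_\Gamma)\operatorname{vol}(\Gamma)\le(1+\eta)^{2d+1}\delta^{-d}\int_\Gamma\tau(B_x)\,dx.$$

This gives (20).

Let $p\in\mathbb P_n^d$ and $x\in K$ satisfy $p(x)=\|p\|_K=1$. If $\sigma(x)\le s$, then $p(y)\ge\cos\theta\ge1-\theta^2/2$ for some $y\in Y$. Otherwise $x+sD\subset K$, $\nabla p(x)=0$, and $x$ lies in one of the cubes $\Gamma$.

The form $Q=-n^{-2}\operatorname{Hess}p(x)$ is then positive semidefinite. For an ellipse (4) lying in $K$, Bernstein's inequality gives $n^2Q(h)=-(p\circ\gamma)''(0)\le n^2$. Hence $Q\in\mathcal Q(B_x)$.

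Write $L(B_x)=\{Q_0\le1\}$, so that $Q_0\le F_x^2\le dQ_0$ by John's theorem. The form $(Q+\eta Q_0)/(1+\eta)$ is definite and belongs to $\mathcal Q(B_\Gamma)$. So there is a point $x+h\in\frac\delta{1+\eta}X_\Gamma$ with

$$Q(h)+\eta Q_0(h)\le\delta^2. \tag{21}$$

Put $t=F_x(h)$. Then $t\le\delta\sqrt{d/\eta}$ and $|h|\le dt\le R\delta$, so $x+h\in\mathcal A_\Gamma$. We may assume that $h\ne0$.

Take an ellipse $\gamma$ of the form (4) in $K$ with $\gamma'(0)=h/t$. Since $|(p\circ\gamma)'''|\le n^3$,

$$p(\gamma(t))\ge1-\frac{n^2}2Q(h)-\frac{n^3t^3}6.$$

Since $K\subset dD$, we have $|\gamma'|,|\gamma''|\le d$. The points $\gamma(t)$ and $x+h$ are therefore within $dt$ of $x$, and within $dt^2/2$ of each other. On $x+(s/2)D$, the univariate Bernstein inequality on segments bounds the Hessian of $p$ by $Cn^2/s^2$, so $|\nabla p(y)|\le Cn^2|y-x|/s^2$ there. For small $\delta$ it follows that

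$$p(x+h)\ge1-\frac{n^2}2Q(h)-n^2t^2\Big(\frac{nt}6+\frac{Cd^2t}{s^2}\Big).$$

Now $t^2\le dQ_0(h)$ and $dnt/6\le d\theta\sqrt{d/\eta}/6\le\eta/3$. Also $Cd^3t/s^2\le\eta/6$ for small $\delta$. By (21),

$$p(x+h)\ge1-\frac{n^2}2\big(Q(h)+\eta Q_0(h)\big)\ge1-\frac{\theta^2}2.\qquad\square$$

## 5 Peak polynomials

We now show that, for large $n$, essentially every ellipsoid in the definition of $\tau(B_x)$ has to be met. The first step is to realize plane waves as local limits of bounded polynomials. For centrally symmetric bodies, a related statement is proved in [8, Thm. 2.6] using products of ridge polynomials. Formula (8) allows us to dispense with symmetry.

Suppose that $0\in\operatorname{int}K$. Let $\mathcal F(K)$ be the set of entire functions $f$ for which there are complex polynomials $W_n$ with $\deg W_n\le n$, $\|W_n\|_K\le1$, and $W_n(u/n)\to f(u)$ locally uniformly on $\mathbb C^d$. This set is absolutely convex. By a diagonal argument, it is closed under locally uniform convergence.

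**Lemma 3.** *If $\xi\in B_0^\circ$, then $e^{i\langle\xi,\cdot\rangle}\in\mathcal F(K)$.*

**Proof.** Let $\Omega$ be the set of $\xi\in\mathbb R^d$ with this property. It is closed. It is also convex, as one sees from the products $W_{\lfloor\lambda n\rfloor}\widetilde W_{n-\lfloor\lambda n\rfloor}$. The support function of $B_0^\circ$ is $F_0$. By (8), it therefore suffices to fix $h$ and $\ell_1,\dots,\ell_k$ as in (8), with

$$J=\Big(\sum_j\ell_j'(h)^2/\ell_j(0)\Big)^{1/2}>0,$$

and to find $\xi\in\Omega$ with $\langle\xi,h\rangle=J$.

Put $a_j=\sqrt{\ell_j(0)}$ and $b_j=\ell_j'(h)/(Ja_j)$. Since $\sum\ell_j\equiv1$, the vectors $a,b\in\mathbb R^k$ are orthonormal. The functional $\xi=\sum_jb_j\ell_j'/a_j$ satisfies $\langle\xi,h\rangle=J$. For $\zeta\in\{-1,1\}^k$ and $m=\lfloor\sqrt n\rfloor$, define

$$w_\zeta=\sum_j\zeta_j(a_j+ib_j)\sqrt{\ell_j},\qquad r_\zeta=\sum_j\zeta_ja_j\sqrt{\ell_j},\qquad W_n=\frac12\sum_\zeta w_\zeta^{2(n-m)}r_\zeta^{2m}.$$

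The last sum is even in each $\sqrt{\ell_j}$, so $W_n$ is a polynomial of degree at most $n$.

On $K$ we have $|w_\zeta|,|r_\zeta|\le1$ by Bessel's inequality. If the signs $\zeta_j$ are not all equal, then $r_\zeta$ is a difference of two nonnegative numbers, each at most $\rho=(1-\min_ja_j^2)^{1/2}<1$. Hence $\|W_n\|_K\le1+2^k\rho^{2m}$.

Let $u$ range over a compact subset of $\mathbb C^d$, and use principal square roots. For nonconstant $\zeta$ we have $|w_\zeta(u/n)|\le1+\mathcal O(1/n)$ and $|r_\zeta(u/n)|\le\rho+o(1)$, so these terms tend to $0$. The two constant sign vectors give equal terms, and for $\zeta=(1,\dots,1)$

$$w_\zeta(u/n)=1+\frac{i\langle\xi,u\rangle}{2n}+\mathcal O(n^{-2}),\qquad r_\zeta(u/n)=1+\mathcal O(n^{-2}).$$

Thus $W_n(u/n)\to e^{i\langle\xi,u\rangle}$. Dividing $W_n$ by $1+2^k\rho^{2m}$ shows that $\xi\in\Omega$. □

**Lemma 4.** *Let $x_0\in\operatorname{int}K$, and let $Q$ be a positive definite form with $Q<1$ on $B_{x_0}$. There are $r,\theta_0,n_0>0$ such that, for $n\ge n_0$ and $|x-x_0|\le r$, we have $x\in K$ and some $p\in\mathbb P_n^d$ satisfies*

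$$p(x)=1,\qquad|p(y)|\le1-\tfrac12\min\{n^2Q(y-x),\theta_0^2\},\quad\forall y\in K. \tag{22}$$

**Proof.** Assume that $x_0=0$. Choose $\lambda>0$ so that $Q<1$ on $B'=(1+\lambda)B_0$. This is the body $B_0$ associated with $K'=(1+\lambda)K$.

The entire function $\cos\sqrt{Q(u)}$ has modulus at most $\exp\sqrt{Q(\operatorname{Im}u)}$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in $\{Q\le1\}^\circ\subset\operatorname{int}(B')^\circ$. Let $\chi$ be the Fourier transform of a smooth even probability density with sufficiently small support. Then $f=\chi\cos\sqrt Q$ is an even real Schwartz function with $|f|\le1=f(0)$ on $\mathbb R^d$, and

$$f(u)=\int e^{i\langle\xi,u\rangle}w(\xi)\,d\xi,$$

where $w$ is smooth and supported in $(1-\beta)(B')^\circ$ for some $\beta\in(0,1)$.

By Lemma 3 and approximation with Riemann sums, $f(\cdot/(1-\beta))/\|w\|_{L^1}$ belongs to $\mathcal F(K')$. Take real parts of the coefficients of the approximating polynomials of index $\lfloor(1-\beta)n\rfloor$. This gives real polynomials $V_n$ of degree at most $(1-\beta)n$, with $\|V_n\|_{K'}\le\|w\|_{L^1}$ and $V_n(u/n)\to f(u)$ locally uniformly on $\mathbb C^d$.

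Let $K'\subset RD$, and let $k$ be the largest odd integer not exceeding $\beta n$. The function

$$S_n(y)=\frac{\sin(k\arcsin(|y|/R))}{k|y|/R}$$

is a polynomial in $y$ of degree $k-1$, and $|S_n(y)|\le R/(k|y|)$ on $K'$. So $q_n(u)=V_n(u/n)S_n(u/n)$ belongs to $\mathbb P_n^d$, and $|u|\,|q_n(u)|$ is bounded on $nK'$ uniformly in $n$. Moreover $q_n$ converges locally uniformly, with all derivatives, to

$$q(u)=f(u)\,\frac{\sin(\beta|u|/R)}{\beta|u|/R}.$$

We have $q(0)=1$, $|q|<1$ elsewhere on $\mathbb R^d$, and $-\operatorname{Hess}q(0)\succ Q$.

Fix $a>0$ such that $q>1/2$ and $-\operatorname{Hess}q\succ Q$ on $aD$. For large $n$ the same holds for $q_n$. The maximum of $|q_n|$ on $nK'$ tends to $1$ and is attained at points $u_n\to0$, which are critical points of $q_n$. Put $\tilde q_n=q_n/q_n(u_n)$. By Taylor's formula,

$$0<\tilde q_n(u)\le1-\tfrac12Q(u-u_n),\qquad u\in aD.$$

By the decay and the local convergence of $q_n$, there is $\theta_0>0$ such that $|\tilde q_n|\le1-\theta_0^2/2$ on $nK'\setminus aD$ for all large $n$.

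Finally take $p(y)=\tilde q_n(n(y-x)+u_n)$. If $|x|$ is small and $n$ is large, then $u_n/n-x\in\lambda K$. The argument of $\tilde q_n$ then lies in $nK'$ for all $y\in K$, and (22) follows. □

**Proposition 5.** *Let $K$ be a convex body, $n_j\to\infty$ and $\theta_j\to0^+$. Let $\mathcal A_j\subset K$ be finite sets with $\|p\|_{\mathcal A_j}\ge(1-\theta_j^2/2)\|p\|_K$ for all $p\in\mathbb P_{n_j}^d$. Then*

$$\liminf_{j\to\infty}\,(\theta_j/n_j)^d\operatorname{card}\mathcal A_j\ge\Lambda(K).$$

**Proof.** Put $\delta_j=\theta_j/n_j$, and let $\nu_j$ be $\delta_j^d$ times the counting measure of $\mathcal A_j$. We may assume that the lower limit is finite. After passing to a subsequence, it equals $\nu(K)$, where $\nu$ is the weak limit of the $\nu_j$.

Fix $x_0\in\operatorname{int}K$ and $\eta\in(0,1)$. By compactness there are definite forms $Q_1,\dots,Q_k$, each less than $1$ on $B_{x_0}$, such that every $Q\in\mathcal Q(B_{x_0})$ satisfies $(1-\eta)^2Q\prec Q_i$ for some $i$. Let $\Gamma$ be a closed coordinate cube of side $l$ centered at $x_0$, so small that Lemma 4 applies to each $Q_i$ at all its points.

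For large $j$, (22) shows that $\mathcal A_j$ meets $x+\delta_j\{Q_i\le1\}$ for every $x\in\Gamma$ and every $i$. These ellipsoids lie in $\Gamma$ when $x$ belongs to a concentric cube of side $l_j=l-\mathcal O(\delta_j)$. Hence the periodic set $(\mathcal A_j\cap\Gamma)+l_j\mathbb Z^d$ meets all translates of all the ellipsoids $\delta_j\{Q_i\le1\}$. It therefore pierces $\delta_j(1-\eta)^{-1}B_{x_0}$, and so

$$\nu_j(\Gamma)\ge(1-\eta)^d\,\tau(B_{x_0})\,l_j^d.$$

Since $\Gamma$ is closed, $\nu(\Gamma)\ge(1-\eta)^d\tau(B_{x_0})\operatorname{vol}(\Gamma)$. Let $l\to0$ and then $\eta\to0$. By Lebesgue's differentiation theorem, the absolutely continuous part of $\nu$ has density at least $\tau(B_x)$ almost everywhere in $K$. Hence $\nu(K)\ge\Lambda(K)$. □

## 6 General convex bodies

We can now collect the preceding results.

**Proposition 6 (main result).** *Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $\Lambda(K)$ be given by (9).*

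*(i) As $n\to\infty$ and $\varepsilon\to0$, in any manner,*

$$N(K,n,\varepsilon)\sim\Lambda(K)\Big(\frac n{\sqrt{2\varepsilon}}\Big)^d,\qquad N_*(K,n,\varepsilon)\sim\Lambda(K)\Big(\frac n{2\sqrt\varepsilon}\Big)^d.$$

*(ii) We have $0<\Lambda(K)\le Cd^{3/2}\log d$. For ellipsoids and simplices, $\Lambda(K)=\vartheta_d\kappa_d\ge c\,d^{3/2}$.*

*(iii) There is $n_d$, depending only on $d$, such that whenever $n\ge1$, $0<\varepsilon\le d^{-6}$ and $n/\sqrt\varepsilon\ge n_d$,*

$$N(K,n,\varepsilon)\le Cd^{3/2}\log d\,\Big(\frac n{\sqrt{2\varepsilon}}\Big)^d,\qquad N_*(K,n,\varepsilon)\le Cd^{3/2}\log d\,\Big(\frac n{2\sqrt\varepsilon}\Big)^d.$$

*(iv) If $d=2$, then $\Lambda(K)\le4\pi/\sqrt{27}$, with equality for ellipses and triangles. As $\varepsilon\to0$, uniformly in $K$ and $n\ge1$,*

$$N(K,n,\varepsilon)\le\Big(\frac{2\pi}{\sqrt{27}}+o(1)\Big)\frac{n^2}\varepsilon,\qquad N_*(K,n,\varepsilon)\le\Big(\frac\pi{\sqrt{27}}+o(1)\Big)\frac{n^2}\varepsilon,$$

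*and neither constant can be lowered.*

**Proof.** As in Proposition 1, take $\theta^2=2\varepsilon/(1+\varepsilon)$ for $N$, and $\theta=2\sqrt\varepsilon$ for $N_*$.

The upper bound in (ii) follows by integrating the first inequality of (12) and using (6). Positivity follows from the lower bound in (12). If every $B_x$ is an ellipsoid, then $\tau(B_x)=\vartheta_d\operatorname{vol}(B_x^\circ)/\omega_d^2$, so $\Lambda(K)=\vartheta_d\kappa_d$. This is at least $cd^{3/2}$ by (10). We check that it applies to simplices and to the ball.

For a simplex with barycentric coordinates $\lambda_j$, every $\ell\in\mathcal L$ is a nonnegative combination of the $\lambda_j$. Then (8) and the Cauchy–Schwarz inequality give $F_x(h)^2=\sum_j\lambda_j'(h)^2/\lambda_j(x)$, a quadratic form in $h$.

For $K=-K$ we have

$$B_x=\{h:\ \langle\xi,x\rangle^2+\langle\xi,h\rangle^2\le1\ \ \forall\xi\in K^\circ\}. \tag{23}$$

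One inclusion is (4) with $z=-x$, and the other is (8) for the pair $(1\pm\langle\xi,\cdot\rangle)/2$. For $K=D$ this set is the ellipsoid $\{h:\langle(I-xx^\top)^{-1}h,h\rangle\le1\}$. This proves (ii).

The upper bounds in (i) follow from Proposition 4 with $\eta$ arbitrarily small. The lower bounds follow from Proposition 5, whose hypothesis is implied by either (1) or (2) with the stated $\theta$.

For (iii), use Proposition 4 with $\eta=1/d$. Then $\theta\le2d^{-3}=2(\eta/d)^{3/2}$, and $\theta/n\le\delta_0$ if $n_d=2/\delta_0$. The factors $(1+\eta)^{2d+1}$ and $(1+\varepsilon)^{d/2}$ are bounded by absolute constants, and (ii) applies.

For (iv), integrating (15) gives $\Lambda(K)\le\vartheta_2\kappa_2=4\pi/\sqrt{27}$. The uniform bounds follow from Proposition 4, and their sharpness from (i) and (ii). □

**Remark 1.** The logarithmic gap in (ii) is the gap in (10). In particular, a bound $\Lambda(K)=o(d^{3/2}\log d)$ for all $K$ would imply $\vartheta_d=o(d\log d)$. For an individual body, (12) shows that $\Lambda(K)$ lies between $cd$ and $Cd^2$ times $\int_Kdx/\operatorname{vol}L(B_x)$.

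**Remark 2.** The threshold $n_d$ comes from a compactness argument, and we have not estimated it. For $d\ge3$ the local point patterns are obtained by a random choice. In the plane they can be taken to be lattices, by the proof of Proposition 3. We do not claim the asymptotic equalities (3) for a fixed degree.

## 7 Two examples

For the cube $K=[-1,1]^d$, formula (23) shows that $B_x$ is the box with half-sides $\sqrt{1-x_j^2}$. Hence $\Lambda(K)=\pi^d\,\tau([-1,1]^d)$. The Loewner ellipsoid of the cube is $\sqrt d\,D$, so (12) and Stirling's formula give

$$c\,d^{3/2}\Big(\frac\pi{2e}\Big)^{d/2}\le\Lambda([-1,1]^d)\le C\,d^{5/2}\Big(\frac\pi{2e}\Big)^{d/2},\qquad\sqrt{\frac\pi{2e}}=0.760\ldots$$

On the other hand, $\operatorname{dub}_K(x,y)\ge\max_j|\arccos x_j-\arccos y_j|$. Every set with Dubiner covering radius at most $\theta/n$ therefore has at least $(\pi/2)^d(n/\theta)^d$ points, which is the asymptotic size of the Chebyshev grids of [15]. Since $\sqrt{\pi e/2}>2$, for large $d$ and sufficiently small $\theta$ the $(n,\theta)$-meshes of Proposition 4 are smaller than all such sets by a factor of more than $2^d$.

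In the plane, the meshes computed on a Cassini oval in [16, Table 1] have roughly $14\,n^2/\varepsilon$ points. By Proposition 6(iv), once $\varepsilon$ is below an absolute threshold, $1.21\,n^2/\varepsilon$ points suffice for (1) and $0.605\,n^2/\varepsilon$ points suffice for (2). This holds for every degree and on every planar convex body, smooth or not.
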